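# On the Minimax Risk of Smoothing High-Dimensional, Sparse Binary Data

Claude

*Autonomous unpublished manuscript*

We study how accurately a distribution of $m$ binary variables can be estimated from $n=e^{o(m)}$ observations. Our only assumption is that the probabilities of neighbouring cells differ by a relative amount of at most $\delta$, in root mean square. Let $k$ be the lowest order of interaction which the data cannot resolve, and put $\sigma^2=m\delta^2/(4k)$. Uniformly consistent estimation is possible if and only if $\sigma\to0$. Away from the sample sizes at which $k$ changes, the minimax Kullback–Leibler risk is then asymptotic to $\sigma^2/2$. When $k\ge2$ is fixed and $\sigma$ has a positive limit, we find the exact limit of the minimax risk for Kullback–Leibler, Hellinger and total variation loss, and for every other bounded $f$-divergence. In each case it is the divergence between $N(\sigma,1)$ and $N(0,1)$. The proof identifies exactly how well multi-index models approximate arbitrary smooth distributions. The maximum Kullback–Leibler risk of Aitchison and Aitken's kernel estimator is at best $k$ times the optimum.

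*AMS subject classifications:* 62G07, 62C20, 62H17.

*Key words and phrases:* binary data, Gaussian isoperimetry, index model, kernel estimator, Kullback–Leibler loss, minimax risk, sparseness, total variation.

## 1. INTRODUCTION

A table of $m$ binary variables has $2^m$ cells, and for large $m$ nearly all of them are empty in any realistic sample. Estimation must then rely on some similarity between neighbouring cells. The kernel estimator of Aitchison and Aitken [1] is the classical way of exploiting it.

Grund and Hall [10] gave this problem an asymptotic theory in which $m$ grows with the sample size $n$. They measured the difference between neighbouring probabilities by a parameter $\delta$, and asked how dimension, sparseness and smoothness combine to determine the performance of smoothing methods. Their answer compares the kernel estimator with the cell frequencies, under particular models built from functions of linear indices. It leaves two basic questions open. How well can *any* method perform when only smoothness is assumed? And how much is lost by describing a smooth distribution through a few indices?

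We answer both questions, with exact constants. For definiteness consider mean Kullback–Leibler loss,

$$MKL=\sum_i p_i\,E\log(p_i/\hat p_i),$$

where the sum is over cells. Let $k$ be the least positive integer with $\binom mk\ge nm\delta^2$. Except at the sample sizes where $k$ changes, we prove that

$$\inf_{\hat p}\ \sup_p\ MKL\ \sim\ \frac{m\delta^2}{8k}.\tag{1.1}$$

This holds whenever $m\delta^2$ is bounded, and also whenever the right-hand side tends to zero. The best guarantee available without data is $m\delta^2/8$, so a sparse sample divides the risk by the integer $k$.

The hardest case is that where $m\delta^2$ has a positive limit and $n$ grows like a power of $m$. The risk then stays away from zero, the usual losses are no longer equivalent to a quadratic one, and the minimax theory of ellipsoids does not apply. We show that every smooth distribution is nevertheless close to a function of boundedly many polynomial indices. Indices of degree less than $k$ can be estimated. The others behave like independent normal variables, and smoothness forces the log-density to be Lipschitz in them, with constant $\sigma=\{m\delta^2/(4k)\}^{1/2}$. Gaussian isoperimetry then identifies the least favourable case for all our losses at once.

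Section 2 defines the smoothness class and gives its minimax risk. Section 3 treats approximation and estimation by index models. Section 4 compares the kernel estimator with the optimum. Proofs are collected in the Appendix.

Hall and Titterington [11] obtained optimal rates for sparse tables with linearly ordered cells. Raginsky *et al.* [18] treated multivariate binary densities under squared error, assuming decay of the Walsh coefficients. Exact minimax constants originate with Pinsker [17], and with Efroimovich and Pinsker [5] for densities. The closest results to ours concern regression with squared error loss. Biau [2] showed that the minimax risk on the binary cube, under a fixed bound on total influence, is of the order of that bound divided by the resolvable degree, provided the degree diverges. Our $k$ is a version of his resolvable degree. Lu *et al.* [13] found exact constants, and plateaus in the risk, for ellipsoids on high-dimensional spheres. Bounds on the logarithm of the sample size needed in a continuous high-dimensional problem appear in [21]. We know of no earlier determination of the minimax risk for the class studied here.

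Several tools are borrowed. Decompositions of polynomials into nearly Gaussian components are due to De and Servedio [4] and Herry *et al.* [12], building on the limit theorems in [14, 15]. We prove the version that we need. The comparison of a Lipschitz tilt with a Gaussian shift has been used in the theory of privacy [8]. Upper bounds through mixtures over a covering follow Yang and Barron [20].

## 2. PROPERTIES OF MINIMAX RISK

### 2.1. Summary

Subsection 2.2 defines smoothness without reference to any functional form. Subsection 2.3 introduces the losses and the quantities $k$ and $\sigma$. The main theorems are in Subsection 2.4.

### 2.2. Model for Cell Probabilities

We label cells by $x\in\mathscr I=\{-1,1\}^m$, and write $x^{(j)}$ for $x$ with its $j$th sign changed. Put $\int f=2^{-m}\sum_xf(x)$ and $\|f\|^2=\int f^2$. A distribution is represented by its density $p$, so that cell $x$ has probability $2^{-m}p(x)$.

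Let $\mathscr P=\mathscr P(m,\delta)$ be the set of densities satisfying

$$m^{-1}\sum_{j=1}^m\{p(x^{(j)})-p(x)\}^2\le\delta^2p(x)^2\qquad\text{for all }x\in\mathscr I.\tag{2.1}$$

This set is compact and convex, and its members are strictly positive. The single-index model of [10, (2.3)] satisfies (2.1), with $\delta\{1+o(1)\}$ in place of $\delta$ as $\delta\to0$, if its link has $|(\log f)'|\le1$ and its weights are bounded with mean square 1.

### 2.3. Definition of Risk

For a continuous convex function $\varphi$ on $[0,\infty)$ with $\varphi(1)=0$, let $D_\varphi(p,q)=\int q\,\varphi(p/q)$. We call the divergence *bounded* if $\varphi(v)=O(v)$ as $v\to\infty$. The Kullback–Leibler divergence, written $K(p,q)$, corresponds to $\varphi(v)=v\log v$. The minimax risk is

$$R_\varphi=\inf_{\hat p}\sup_{p\in\mathscr P}E\,D_\varphi(p,\hat p),$$

where $\hat p$ ranges over densities computed from a random sample $X_1,\dots,X_n$ from $p$. We write $R_{KL}$ and $R_{TV}$ in the Kullback–Leibler and total variation cases.

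Let $Z$ be standard normal, with distribution function $\Phi$. The divergence between $N(\sigma,1)$ and $N(0,1)$ is

$$G_\varphi(\sigma)=E\,\varphi(e^{\sigma Z-\sigma^2/2}).$$

| Loss | $\varphi(v)$ | $G_\varphi(\sigma)$ |
|---|---|---|
| Kullback–Leibler | $v\log v$ | $\sigma^2/2$ |
| Total variation | $\frac12\lvert v-1\rvert$ | $2\Phi(\sigma/2)-1$ |
| Squared Hellinger | $(v^{1/2}-1)^2$ | $2(1-e^{-\sigma^2/8})$ |

Finally, define

$$k=\min\Big\{j\ge1:\binom mj\ge nm\delta^2\Big\},\qquad\sigma^2=\frac{m\delta^2}{4k}.\tag{2.2}$$

### 2.4. Properties of Minimax Risk

We regard $n$ and $\delta$ as functions of $m$, and use the following conditions.

(a) $m\to\infty$, $\log n=o(m)$, and $0<\delta\le1$.

(b) Either (b1) $k\to\infty$; or (b2) $k$ is constant, $nm\delta^2=o(m^k)$, and, if $k\ge2$, $m^{k-1}=o(nm\delta^2)$.

Condition (a) expresses sparseness. It ensures that $k$ is well defined for large $m$, and that $k=o(m)$. Up to passing to subsequences, (b) excludes only the boundary cases $nm\delta^2\asymp m^j$, $j=1,2,\dots$.

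**THEOREM 2.1.** *Assume* (a) *and* (b2) *with $k\ge2$, and let $\sigma\to\sigma_0$, where $0<\sigma_0<\infty$. Then, for Kullback–Leibler loss and for every bounded divergence,*

$$R_\varphi\to G_\varphi(\sigma_0).$$

**THEOREM 2.2.** *Assume* (a) *and* (b)*. If $m\delta^2$ is bounded, or if $\sigma\to0$, then*

$$R_{KL}\sim m\delta^2/(8k).$$

**THEOREM 2.3.** *Under* (a) *alone, the statements $R_{KL}\to0$, $R_{TV}\to0$ and $\sigma\to0$ are equivalent.*

*Remark 2.1.* If $m\delta^2\to l\in(0,\infty)$ and $n\asymp m^\alpha$, with $\alpha>0$ not an integer, then $k=\lceil\alpha\rceil$. For $l=8$, the limit of $R_{KL}$ is $1,\frac12,\frac13,\dots$ as $\alpha$ passes through the intervals $(0,1),(1,2),(2,3),\dots$. On the second interval, $R_{TV}\to2\Phi(\frac12)-1\approx0.383$.

*Remark 2.2.* Recall that $\log\binom mj\sim j\log(m/j)$ for $1\le j=o(m)$. Under (b1) this gives $k\sim\lambda/\log(m/\lambda)$, where $\lambda=\log(nm\delta^2)$. It also shows that if $m\delta^2\ge1$ and $\delta\to0$, the criterion in Theorem 2.3 becomes

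$$\frac{\log n}{m\delta^2\log(1/\delta)}\to\infty.$$

*Remark 2.3.* No upper or lower bound is imposed on the densities. Theorem 2.2 allows $m\delta^2\to\infty$, in which case $\mathscr P$ contains distributions that are asymptotically singular with respect to the uniform distribution.

*Remark 2.4.* Some restriction on $\delta$ is needed for (1.1). Put $\beta=\delta/(2+\delta)$. Each density $\prod_j(1\pm\beta x_j)$ lies in $\mathscr P$, and has divergence $D\ge m\beta^2/2$ from the uniform density. Let $p$ be the average of $N=\lceil nD\rceil$ such densities, with independent random signs, and let $\bar p$ be its posterior mean. Then $K(p,1)\ge D-\log N$. At most $n$ components are sampled, so $EK(\bar p,1)\le nD/N$ by convexity. The Bayes risk is $EK(p,1)-EK(\bar p,1)$. Together with (A.2) below, this gives $R_{KL}\sim m\delta^2/8$ when $\delta\to0$ and $m\delta^2/\log(2n)\to\infty$.

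*Remark 2.5.* We have not determined the constants in the boundary cases excluded by (b), or the Kullback–Leibler risk between the ranges of Theorem 2.2 and Remark 2.4. In particular, when $k\to\infty$ and $\sigma\to\sigma_0\in(0,\infty)$ we prove only that $\liminf R_\varphi\ge G_\varphi(\sigma_0)$.

## 3. PROPERTIES OF INDEX MODELS

The starting point in [10] is a function of a fixed number of linear indices. We allow the indices to be polynomials. Fix an integer $k\ge2$, and let $\mathscr Q_t$ be the set of densities

$$q(x)=C\exp f\{g_1(x),\dots,g_t(x)\}.\tag{3.1}$$

Here each $g_i$ is a polynomial of degree less than $k$ with $\|g_i\|\le1$, and $f:\mathbb R^t\to[-t,t]$ has Lipschitz constant at most $t$. These sets increase with $t$. They are related to the models of projection pursuit [7].

**THEOREM 3.1.** *If $m\delta^2\to l$, where $0<l<\infty$, then*

$$\lim_{t\to\infty}\ \limsup_{m\to\infty}\ \max_{p\in\mathscr P}\ \min_{q\in\mathscr Q_t}K(p,q)=\frac l{8k}.$$

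Gross's logarithmic Sobolev inequality [9] gives the bound $l/8$ when $q$ is uniform. Theorem 3.1 says that a number of indices not depending on $m$ improves this by exactly the factor $k$. Thus linear indices, which correspond to $k=2$, remove half of the worst-case divergence and no more. For stability results of a different kind for Gross's inequality, see [6].

To obtain an estimator, let $\mathscr N_t\subseteq\mathscr Q_t$ be a smallest $t^{-1}$-net for the metric $\|\log q-\log q'\|$. Let $\hat p_t$ maximise the likelihood over $\mathscr N_t$.

**THEOREM 3.2.** *Assume the conditions of Theorem* 2.1.

(I) $\displaystyle\lim_{t\to\infty}\limsup_{m\to\infty}\max_{p\in\mathscr P}E\,K(p,\hat p_t)=\sigma_0^2/2$.

(II) *For each bounded divergence and each $\varepsilon>0$, there is a finite convex combination $\hat p$ of the estimators $\hat p_t$, with weights not depending on $m$, such that*

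$$\limsup_{m\to\infty}\max_{p\in\mathscr P}E\,D_\varphi(p,\hat p)\le G_\varphi(\sigma_0)+\varepsilon.$$

We make no claim that these estimators can be computed quickly.

## 4. DISCUSSION OF THE KERNEL ESTIMATOR

In our notation, Aitchison and Aitken's estimator with smoothing parameter $\theta\in[0,\frac12]$ is

$$\tilde p_\theta(x)=n^{-1}\sum_{i=1}^n\prod_{j=1}^m\{1+(1-2\theta)X_{ij}x_j\}.$$

Grund and Hall showed that it can be far better than the cell frequencies. The comparison with the minimax risk is less favourable.

**THEOREM 4.1.** *Assume* (a)*, that $\delta\to0$, and that $nm\delta^2\ge1$. Then*

$$\inf_{\hat\theta}\max_{p\in\mathscr P}E\,K(p,\tilde p_{\hat\theta})\sim m\delta^2/8,$$

*where the infimum is over all data-dependent choices of the smoothing parameter.*

Hence, where Theorem 2.2 also applies, the best kernel estimator has $k$ times the minimax risk. No rule for choosing $\theta$, including cross-validation, can remove this factor.

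## APPENDIX

Put $b=m\delta^2/4$, so that $\sigma^2=b/k$. Define

$$\partial_jf(x)=\tfrac12\{f(x)-f(x^{(j)})\},\qquad\nabla f=(\partial_1f,\dots,\partial_mf),$$

$$\Gamma(f,g)=\nabla f\cdot\nabla g,\qquad\mathcal E(f)=\int|\nabla f|^2.$$

Condition (2.1) reads $|\nabla p|\le b^{1/2}p$. Write $f=\sum_S\hat f(S)w_S$, where $w_S(x)=\prod_{j\in S}x_j$, and let $\Pi_d$ and $\Pi_{<d}$ be the projections on the terms of degree $d$ and of degree less than $d$. Since $\partial_jw_S=I(j\in S)w_S$, and $\partial_jf$ is odd in $x_j$,

$$\mathcal E(f)=\sum_S|S|\hat f(S)^2=2\int\sum_j(\partial_jf)_+^2,\qquad\|f-\Pi_{<d}f\|^2\le\mathcal E(f)/d.\tag{A.1}$$

We use four standard inequalities, in which $\gamma$ denotes a standard Gaussian measure.

* *Bonami* (see [16]): $\|f\|_r\le(r-1)^{d/2}\|f\|$ if $r\ge2$ and $f$ has degree at most $d$.
* *Gross* [9]: $\mathrm{Ent}(f^2)\equiv\int f^2\log(f^2/\|f\|^2)\le2\mathcal E(f)$.
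* *Talagrand* [19]: any law $\nu$ on $\mathbb R^N$ can be coupled with $\gamma$ so that the mean squared distance is at most twice the Kullback–Leibler divergence of $\nu$ from $\gamma$.
* *Gaussian isoperimetry* [3]: if $\gamma(A)\ge\Phi(a)$, the closed $r$-neighbourhood of $A$ has measure at least $\Phi(a+r)$.

Every $p\in\mathscr P$ satisfies

$$\mathcal E(\sqrt p)\le b/4,\qquad K(p,1)\le b/2,\qquad\|p\|^2\le e^{4b}.\tag{A.2}$$

The first bound follows from $(\sqrt u-\sqrt v)^2\le\frac18(u-v)^2(u^{-1}+v^{-1})$, and the second from the first and Gross's inequality. For the third, let $1\le r\le2$. Then $(\partial_jp^{r/2})_+\le p^{r/2}|\partial_jp|/p$, whence $\mathrm{Ent}(p^r)\le4b\int p^r$. Thus $(d/dr)\log\|p\|_r\le4b/r^2$, which we integrate from 1 to 2.

Let $\ell(u,v)=u\log(u/v)-u+v$. For any positive function $v$,

$$K\Big(p,\ v\Big/\!\int v\Big)\le\int\ell(p,v).\tag{A.3}$$

For a bounded divergence and any $\eta>0$, there is a Lipschitz function $\Lambda$ on $[0,\infty)^2$ with

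$$|v\varphi(u/v)-\Lambda(u,v)|\le\eta(u+v).\tag{A.4}$$

To see this, approximate on the segment $u+v=1$ and extend by homogeneity. In particular, $D_\varphi$ is bounded, and uniformly $L^1$-continuous in both arguments, uniformly in $m$.

### Proof of Theorems 2.1, 3.1 and 3.2

Part (i) gives the lower bound, in a form which also serves for Theorems 2.2 and 2.3. Parts (ii)–(v) give the upper bounds.

#### Part (i): Lower Bound

**LEMMA A.1.** *Let $m\to\infty$ and $1\le d=o(m)$. Suppose that $nb=o\{\binom md\}$ and that $\tau^2=b/d$ is bounded. Then $R_{KL}\ge\{1-o(1)\}\tau^2/2$. If $\tau\to\tau_0$, then $\liminf R_\varphi\ge G_\varphi(\tau_0)$ for every bounded divergence.*

*Proof.* The prior is the exponential of a Gaussian polynomial of degree $d$, modified so that (2.1) holds in every cell. Put $N=\binom md$, $\kappa=d/m$ and $\rho=1-2\kappa$. Let $\xi=(\xi_S)_{|S|=d}$ be standard normal, and let

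$$h=N^{-1/2}\sum_S\xi_Sw_S,\qquad u_i=\partial_ih-\kappa h.$$

Thus $u_i$ is obtained by multiplying the $S$th term of $h$ by $y_i=I(i\in S)-\kappa$. For $i\ne j$ define $B_{ij}$ similarly, with multiplier $y_iy_j$, and put $B_{jj}=\kappa(1-\kappa)h$. Let $e_j$ be the $j$th unit vector, and let $J_j$ change the sign of the $j$th coordinate. Since $y_j^2=\rho y_j+\kappa(1-\kappa)$,

$$h(x^{(j)})=\rho h(x)-2u_j(x),\qquad u(x^{(j)})=\rho J_ju(x)-2B(x)e_j.\tag{A.5}$$

*Step 1: Uniform bounds.* Covariances of these variables at a given cell are moments of their multipliers under a uniformly random $S$. The covariance matrix of $u(x)$ has rank $m-1$, with nonzero eigenvalues equal to $\kappa(1-\kappa)m/(m-1)\le\kappa$. Also $Ey_1^4\le\kappa$ and $Ey_1^2y_2^2\le4\kappa^2$. The identity $\sum y_i=0$ gives

$$(m-1)Ey_1^3y_2=-Ey_1^4,\qquad(m-2)Ey_1^2y_2y_3=-Ey_1^3y_2-Ey_1^2y_2^2,$$

$$(m-3)Ey_1y_2y_3y_4=-3Ey_1^2y_2y_3.$$

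Since $\kappa\ge1/m$, the covariance matrix of $(B_{ij})_{i\ne j}$ therefore has absolute row sums $O(\kappa^2)$. Hence $v^TBv'$ has variance $O(\kappa^2)$ for all unit vectors $v,v'$. Apply the Gaussian tail bound, with a union bound over the $2^m$ cells and over pairs from a $\frac14$-net of the unit sphere having at most $9^m$ points. We obtain an event $\mathcal G$, of probability tending to 1, on which

$$|u(x)|\le Cd^{1/2},\qquad\|B(x)\|_{\rm op}\le Cd\,m^{-1/2}\qquad\text{for all }x.\tag{A.6}$$

*Step 2: The prior.* Fix $0<\varepsilon<1$ and a constant $\tau^*\ge\tau$. Constants may now depend on both. Define

$$\psi(z)=\operatorname{sgn}(z)\min\{|z|,(2/\varepsilon-|z|)_+\},\qquad\omega(z)=\frac{\exp\{2\tau^*\min(|z|,1/\varepsilon)\}-1}{2\tau^*}.$$

The function $\omega$ is bounded and Lipschitz, and $\omega(z)\sim|z|$ as $z\to0$. We may therefore choose $A$ so that

$$\Psi(z)\equiv(1+\varepsilon)z^2+Az^4/(1+z^2)\ge\omega(z)^2\qquad\text{for all }z.$$

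Note that $\Psi$ is even and $\Psi''$ is bounded. Put $H(u)=\sum_i\Psi(u_i)$ and $V=H(u)/d$. Let $\chi$ equal 1 on $(-\infty,1+2\varepsilon]$, equal 0 on $[1+3\varepsilon,\infty)$, and be linear in between. Set

$$f_\xi=\psi(h)\chi(V),\qquad s=\tau(1+4\varepsilon)^{-1/2},\qquad p_\xi=e^{sf_\xi}\Big/\!\int e^{sf_\xi}.$$

We claim that $p_\xi\in\mathscr P$ on $\mathcal G$, for large $m$. The gradient $H'$ of $H$ satisfies $|H'(u)|\le C|u|$. By (A.5), (A.6) and Taylor expansion,

$$H\{u(x^{(j)})\}-H(u)=H(u-2\kappa u-2J_jBe_j)-H(u)=-2(BH')_j+4B_{jj}H'_j+O(d^2/m).$$

Taking the Euclidean norm over $j$ gives $|\nabla V|=O(dm^{-1/2})$. Since $\psi$ is 1-Lipschitz with compact support, (A.5) also gives $|\partial_j\psi(h)|\le|u_j|+C\kappa$. Consequently

$$|\partial_jf_\xi|\le|u_j|\,I(V\le1+3\varepsilon)+r_j,\qquad\Big(\sum r_j^2\Big)^{1/2}=O(dm^{-1/2})=o(d^{1/2}).$$

As $|\partial_jf_\xi|\le1/\varepsilon$, we have $|\partial_jp_\xi|/p_\xi\le s\,\omega(\partial_jf_\xi)$. Therefore, uniformly in $x$,

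$$|\nabla p_\xi|/p_\xi\le s\,d^{1/2}\{(1+3\varepsilon)^{1/2}+o(1)\}\le b^{1/2},$$

which proves the claim.

*Step 3: Distance from uniformity.* For each $x$, $V(x)\to1+\varepsilon$ in probability, because $|u(x)|^2/d\to1$ in probability and $E\sum u_i^4\le3m\kappa^2=o(d)$. The squared correlation of the standard normal variables $h(x)$ and $h(x')$ has average $1/N$ over pairs of cells. Hence the empirical distribution of $f_\xi$ over the cells converges weakly, in probability, to that of $\psi(Z)$.

Now $K(p_\xi,1)=\int_0^sv\operatorname{var}_v(f_\xi)\,dv$, where $\operatorname{var}_v$ refers to the density proportional to $e^{vf_\xi}$. Since $f_\xi$ is bounded, these variances converge to those for $\psi(Z)$, uniformly in $v\le\tau^*$. As $\varepsilon\to0$ the latter tend uniformly to 1, by dominated convergence. Thus

$$\liminf\tau^{-2}EK(p_\xi,1)\ge\tfrac12-c(\varepsilon),\qquad\liminf ED_\varphi(p_\xi,1)\ge G_\varphi(\tau_0)-c(\varepsilon),\tag{A.7}$$

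where $c(\varepsilon)\to0$ as $\varepsilon\to0$. The second statement, for bounded divergences and $\tau\to\tau_0$, follows from the same weak convergence.

*Step 4: The data do not help.* Draw $\xi$, and then draw the sample from $p_\xi$. Their mutual information is at most $nEK(p_\xi,1)\le Cns^2=o(N)$. Apply Talagrand's inequality to the posterior law of $\xi$, for each possible sample. This produces a standard normal $\xi'$, *independent of the sample*, with $E|\xi-\xi'|^2=o(N)$.

The map $u\mapsto\chi\{H(u)/d\}$ has Lipschitz constant $O(d^{-1/2})$, since it vanishes for $|u|^2>4d$. Also $h$ and $u$ are linear in $\xi$, with $\|h\|^2=|\xi|^2/N$ and $\int|u|^2\le d|\xi|^2/N$. Hence

$$E\|p_\xi-p_{\xi'}\|^2\le Cs^2E\|f_\xi-f_{\xi'}\|^2=o(s^2).\tag{A.8}$$

The law of $p_{\xi'}$ is invariant under sign changes of the coordinates of $x$. In particular $Ep_{\xi'}(x)=1$ for all $x$.

For large $m$, the maximum Kullback–Leibler risk of any $\hat p$ is at least $E\{K(p_\xi,\hat p)I_{\mathcal G}\}$. This is least when $\hat p$ is the conditional mean of $p_\xi$ given the sample and $\mathcal G$. For that choice $|\log\hat p|\le Cs$, so $K(p_\xi,\hat p)\le Cs^2$, and deleting $I_{\mathcal G}$ changes the expectation by $o(s^2)$. Jensen's inequality gives

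$$K(p_\xi,\hat p)\ge K(p_\xi,1)-K(p_\xi,p_{\xi'})-\log\int\hat p\,p_{\xi'}.$$

The second term on the right has mean $o(s^2)$, by (A.8). By independence, $E\log\int\hat p\,p_{\xi'}\le\log1=0$.

For a bounded divergence and any $\hat p$, (A.4) and (A.8) show that

$$E\{D_\varphi(p_\xi,\hat p)I_{\mathcal G}\}\ge ED_\varphi(p_{\xi'},\hat p)-o(1)\ge ED_\varphi(p_{\xi'},1)-o(1).$$

For the last step, condition on $\hat p$, average it over sign changes, and use convexity in the second argument. The lemma follows from (A.7) on letting $\varepsilon\to0$. ∎

#### Part (ii): Irreducible Polynomials

From here to the end of Part (v), $k\ge2$ is fixed and $b\to k\sigma_0^2$. Take any sequence of dimensions $m_\nu\to\infty$ and any $p_\nu\in\mathscr P$. We suppress $\nu$, and write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter. Bounded sequences of numbers, and tight sequences of laws, then have limits.

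Let $\mathscr H_d$ consist of the norm-bounded sequences of homogeneous polynomials of degree $d$, with inner product $\langle f,g\rangle=\operatorname{Lim}\int fg$, modulo sequences of norm zero. It is an ultraproduct of Hilbert spaces, and so is a Hilbert space. For $d\ge1$, call $h\in\mathscr H_d$ *irreducible* if it is orthogonal to $\Pi_d(f'f'')$ whenever $f'\in\mathscr H_{d-r}$, $f''\in\mathscr H_r$ and $0<r<d$. The irreducible elements form a closed subspace of $\mathscr H_d$.

**LEMMA A.2.** (I) *For each $\varepsilon>0$ there are a finite list $g$ of irreducibles of degrees less than $k$, a finite orthonormal list $h$ of irreducibles of degrees at least $k$, and a polynomial $P$, such that*

$$\operatorname{Lim}\|p-P(g,h)\|\le\varepsilon.\tag{A.9}$$

(II) *If $h\in\mathscr H_d$ is irreducible, $d\ge2$, and $f\in\mathscr H_e$ with $e\le d$, then*

$$\operatorname{Lim}\|\Gamma(h,f)-d\langle h,f\rangle\|=0,\qquad\operatorname{Lim}\max_j\|\partial_jh\|=0.$$

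*Proof.* We show by induction that every bounded sequence of degree at most $d$ can be approximated by polynomials in irreducibles, of degree at most $d$ in $x$. An element of $\mathscr H_d$ is the sum of an irreducible and a limit of finite sums of terms $\Pi_d(f'f'')$. Each such term differs from $f'f''$ by a bounded sequence of degree less than $d$. The induction hypothesis applies to that sequence and to $f'$ and $f''$, and multiplication is continuous by Bonami's inequality. This completes the induction.

Since $\mathcal E(p)\le be^{4b}$, (A.1) shows that $p$ is within $\varepsilon/2$ of a sequence of fixed degree. Assertion (I) follows after orthonormalising within each degree.

For (II), let $H_r$ be the matrix with entries $\hat h(A\cup B)$, indexed by sets with $|A|=d-r$ and $|B|=r$. An entry vanishes unless $A$ and $B$ are disjoint. Then $\int hf'f''=\hat f'^{\,T}H_r\hat f''$. Choosing leading singular vectors for $\hat f'$ and $\hat f''$, we see that irreducibility implies

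$$\operatorname{Lim}\|H_r\|_{\rm op}=0,\qquad0<r<d.$$

The numbers $\|\partial_jh\|$ are the column norms of $H_1$, which gives the second limit. For the first, define $F_r$ from $f$ as $H_r$ was defined from $h$. Then

$$\Gamma(h,f)=\sum_{S,T}|S\cap T|\,\hat h(S)\hat f(T)\,w_{S\triangle T}=\sum_{r=1}^e r\sum_{A\cap A'=\varnothing}(H_rF_r^T)_{A,A'}\,w_{A\cup A'}.$$

The $r$th term has norm at most $C_d\|H_r\|_{\rm op}\|f\|$. A term with $r=d$ occurs only if $e=d$, and it equals $d\int hf$. ∎

#### Part (iii): The Limiting Density

Take $g$, $h$ and $P$ as in (A.9), and let $d_i\ge k$ be the degree of $h_i$. We allow $g$ to be enlarged by finitely many further bounded sequences of polynomials of degree less than $k$. Let $\lambda$ be the limiting law of $(g,h)$ under the uniform distribution, with corresponding coordinates $(y,z)$. By (A.2), the limiting law under $p$ has a density $F\in L^2(\lambda)$.

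Let $\Theta(y,z)$ be smooth with compact support, and write $\Theta$ also for $\Theta(g,h)$. In $\partial_j\Theta$, the chain rule holds with error $O(|\partial_j(g,h)|^2)$. By Hölder's and Bonami's inequalities,

$$\Big\|\sum_j|\partial_jh_i|\,|\partial_j(g,h)|^2\Big\|\le C\max_j\|\partial_jh_i\|\sum_j\|\partial_j(g,h)\|^2,$$

and the last sum is bounded. Lemma A.2(II) therefore gives

$$\operatorname{Lim}\|\Gamma(h_i,\Theta)-d_i\,\partial\Theta/\partial z_i\|=0.$$

Next, $\partial_j(p\Theta)=p\,\partial_j\Theta+\Theta\,\partial_jp-2\,\partial_jp\,\partial_j\Theta$. The product $\partial_jh_i\,\partial_jp\,\partial_j\Theta$ is odd in $x_j$, and so integrates to zero. Since $d_i\int h_ip\Theta=\int\Gamma(h_i,p\Theta)$, we obtain

$$\int F\,(z_i\Theta-\partial\Theta/\partial z_i)\,d\lambda=d_i^{-1}\operatorname{Lim}\int\Theta\,\nabla p\cdot\nabla h_i.\tag{A.10}$$

The same calculation applies with $p$ and $F$ replaced by 1, and the right-hand side then vanishes. So $e^{|z|^2/2}\lambda$ has zero distributional gradient in $z$. That is, $\lambda=\mu\otimes\gamma$ for some law $\mu$ of $y$.

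Now take a vector $\Theta=(\Theta_i)$ of test functions and sum (A.10) over $i$. We have $|\nabla p|\le b^{1/2}p$, while $\Gamma(h_i,h_{i'})$ tends to $d_iI(i=i')$ in norm. The Cauchy–Schwarz inequality, applied in each cell, yields

$$\int F\,(z\cdot\Theta-\operatorname{div}_z\Theta)\,d\lambda\le k^{1/2}\sigma_0\int F\Big(\sum_i\Theta_i^2/d_i\Big)^{1/2}d\lambda\le\sigma_0\int F|\Theta|\,d\lambda.$$

Apply this to products of a nonnegative function of $y$ and a member of a countable dense family of test fields in $z$. For $\mu$-almost every $y$, it follows that $F(y,\cdot)$ has a weak gradient satisfying $|\nabla_zF|\le\sigma_0F$. Then $\log(F+c)$ is $\sigma_0$-Lipschitz in $z$ for every $c>0$. Hence $F(y,\cdot)$ either vanishes identically or has a $\sigma_0$-Lipschitz logarithm.

Put $Q(y)=\int F(y,z)\,d\gamma(z)$. We claim that, for every $\varphi$ under consideration,

$$\int Q\,\varphi(F/Q)\,d\lambda\le G_\varphi(\sigma_0).\tag{A.11}$$

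Fix $y$ with $Q(y)>0$, and let $L(a)$ be the $\Phi(a)$-quantile of $\log\{F(y,\cdot)/Q(y)\}$ under $\gamma$. Gaussian isoperimetry gives $0\le L(a+r)-L(a)\le\sigma_0r$ for $r>0$. Let $U(a)=e^{L(a)}$ and $W(a)=e^{\sigma_0a-\sigma_0^2/2}$. Then $EU(Z)=EW(Z)=1$, and $U/W$ is nonincreasing. So for some $a_0$ we have $W\le U$ to the left of $a_0$ and $W\ge U$ to the right. Since $U$ and the right derivative $\varphi'$ are nondecreasing,

$$\varphi(W)-\varphi(U)\ge\varphi'(U)(W-U)\ge\varphi'\{U(a_0)\}(W-U).$$

The last expression has mean zero, so $E\varphi\{U(Z)\}\le G_\varphi(\sigma_0)$. Integrating against $Q\,d\mu$ proves (A.11).

#### Part (iv): Approximation by Index Models

Testing (A.9) against continuous functions of compact support shows that $\|F-P\|_{L^2(\lambda)}\le\varepsilon$. Suppose that $\Lambda(u,y)$ is continuous, $A$-Lipschitz in $u$, and bounded when $u=0$. Replacing both $p$ and $F$ by $P$ gives

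$$\Big|\operatorname{Lim}\int\Lambda(p,g)-\int\Lambda(F,y)\,d\lambda\Big|\le2A\varepsilon.\tag{A.12}$$

Define $e_t=\operatorname{Lim}\min_{q\in\mathscr Q_t}K(p,q)$ and $e_\infty=\inf_te_t$. We show that for each $\eta>0$, if $\varepsilon$ is sufficiently small in terms of $\eta$, $k$ and $\sigma_0$, then

$$e_\infty\le\int\ell(F,Q)\,d\lambda+\eta.\tag{A.13}$$

For $T\ge3$, let $[u]$ be the point of $[T^{-1},T]$ nearest to $u$. Integration of $\partial\ell/\partial u=\log(u/v)$ gives

$$\ell(u,v)\le\ell([u],v)+3(1+u^2)T^{-1}\log T,\qquad T^{-1}\le v\le T.$$

By (A.2) we may fix $T$ so that, with $u=p$, the last term integrates to at most $\eta/3$. Also $\ell([u],[v])\le\ell(u,v)$ for all $u,v$, because $\ell$ decreases when either argument moves towards the other.

Choose a Lipschitz function $Q_1$ with values in $[T^{-1},T]$, so close to $[Q]$ in $L^1(\mu)$ that

$$\int\ell([F],Q_1)\,d\lambda\le\int\ell(F,Q)\,d\lambda+\eta/3.$$

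The density proportional to $Q_1(g)$ lies in $\mathscr Q_t$ for some fixed $t$. Now (A.13) follows from (A.3) and (A.12), with $\Lambda(u,y)=\ell\{[u],Q_1(y)\}$ and $A=2\log T$. Combining (A.11) and (A.13), we have

$$e_\infty\le\sigma_0^2/2.\tag{A.14}$$

Next we show that a nearly best Kullback–Leibler approximation is also good for bounded divergences. Precisely, for any fixed $t$ and any sequence $q\in\mathscr Q_t$,

$$\operatorname{Lim}K(p,q)\le e_\infty+\eta\quad\text{implies}\quad\operatorname{Lim}D_\varphi(p,q)\le G_\varphi(\sigma_0)+c(\eta),\tag{A.15}$$

where $c(\eta)$ does not depend on $t$ and tends to zero with $\eta$.

By the Arzelà–Ascoli theorem and tightness, $\operatorname{Lim}\|q-Q'(g')\|=0$. Here $g'$ lists the indices of $q$, and $Q'$ is a fixed Lipschitz function bounded away from zero and infinity. Include $g'$ in $g$, and take $\varepsilon\le\eta$ small enough for (A.13). The limiting law of $(g,h)$ under $q$ is $Q'\lambda$. Kullback–Leibler divergence decreases under mappings and is weakly lower semicontinuous, so

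$$\int\ell(F,Q)\,d\lambda+\int\ell(Q,Q')\,d\mu=\int\ell(F,Q')\,d\lambda\le e_\infty+\eta.$$

By (A.13), $\int\ell(Q,Q')\,d\mu\le2\eta$. Pinsker's inequality then gives $\int|Q-Q'|\,d\mu\le2\eta^{1/2}$. Together with (A.4), (A.12) and (A.11), this proves (A.15).

#### Part (v): Estimation

We have $\log|\mathscr N_t|\le C_tm^{k-1}$. Indeed, each index in (3.1) ranges over a unit ball of dimension $O(m^{k-1})$. By Chebyshev's inequality, $f$ need only be approximated on a fixed ball in $\mathbb R^t$, where the admissible functions form a compact set.

Moreover $|\log q|\le2t$ on $\mathscr Q_t$, and $|K(p,q)-K(p,q')|\le\|p\|\,\|\log q-\log q'\|$. Hoeffding's inequality and a union bound over $\mathscr N_t$ therefore give

$$EK(p,\hat p_t)\le\min_{q\in\mathscr Q_t}K(p,q)+e^{2b}t^{-1}+C_t(m^{k-1}/n)^{1/2},\qquad p\in\mathscr P.\tag{A.16}$$

Suppose the limit in Theorem 3.1 exceeded $\sigma_0^2/2=l/(8k)$. Then for some $\eta>0$ we could choose $m_\nu\to\infty$ and $p_\nu$ with $\min_{q\in\mathscr Q_\nu}K(p_\nu,q)\ge\sigma_0^2/2+\eta$. Since the sets $\mathscr Q_t$ increase, this contradicts (A.14). The reverse inequality follows from (A.16) and Lemma A.1, with $d=k$ and $n=\lceil m^{k-1/2}\rceil$. This proves Theorem 3.1. Together with (A.16) and Lemma A.1, it yields Theorem 3.2(I).

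Now take a bounded divergence and any sequence $p_\nu$. Fix $\eta>0$. For large $t$, Markov's inequality and (A.16) show that $K(p,\hat p_t)\le e_\infty+\eta$ with limiting probability at least $1-\eta$. Apply (A.15) to the density which maximises $D_\varphi(p,\cdot)$ among members of $\mathscr N_t$ satisfying this inequality. Letting $\eta\to0$, we obtain

$$\limsup_{t\to\infty}\ \operatorname{Lim}ED_\varphi(p,\hat p_t)\le G_\varphi(\sigma_0).\tag{A.17}$$

It remains to make this uniform in $p$. The vectors $(ED_\varphi(p,\hat p_t))_{t\ge1}$ lie in a compact metrisable product space $[0,C]^{\mathbb N}$. Let $\mathscr K$ be the compact set of their limit points as $m\to\infty$, with $p\in\mathscr P$ arbitrary.

The functions $a\mapsto\{a_t-G_\varphi(\sigma_0)\}_+$ are continuous and uniformly bounded on $\mathscr K$. By (A.17) they tend to zero pointwise as $t\to\infty$, and hence weakly in $C(\mathscr K)$. Mazur's lemma provides a finite convex combination of them which is at most $\varepsilon$ throughout $\mathscr K$. Combine the estimators $\hat p_t$ with the same weights. Convexity of $D_\varphi(p,\cdot)$ proves Theorem 3.2(II).

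Theorem 2.1 follows from Theorem 3.2 and Lemma A.1 with $d=k$. ∎

### Proof of Theorems 2.2 and 2.3

When $\sigma\to0$ we need a bound with small relative error, valid for unbounded $b$ and $k$.

**LEMMA A.3.** *There is an absolute constant $C$ with the following property. For each $0<\eta\le\frac14$ there are $c_\eta,C_\eta>0$ such that, whenever $1\le d\le m$ and $b/d\le c_\eta$,*

$$R_{KL}\le(\tfrac12+C\eta)\frac bd+\frac{C_\eta d^2M}n,\qquad M=\sum_{j<d}\binom mj.$$

Put $\tau^2=b/d$. We construct a family $\mathscr F$ of densities with $\log|\mathscr F|\le C_\eta d^2M$, such that

$$\min_{q\in\mathscr F}K(p,q)\le(\tfrac12+C\eta)\tau^2\qquad\text{for all }p\in\mathscr P.\tag{A.18}$$

This suffices. Indeed, put a uniform prior on $\mathscr F$ and average the predictive densities based on the first $0,1,\dots,n$ observations. By convexity and the chain rule, the risk of this estimator exceeds the left-hand side of (A.18) by at most $(n+1)^{-1}\log|\mathscr F|$; see [20].

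We use the following device repeatedly. Given $W$, consider the functions $g$ with $\mathcal E(g)\le W$ and $\|g\|^2\le C_\eta W$. Their projections $\Pi_{<d}g$ lie in a ball of dimension $M$. Take a $(\eta W/d)^{1/2}$-net of that ball. By (A.1), each $g$ has an approximation $\tilde g$ with

$$\|g-\tilde g\|^2\le(1+\eta)W/d,\tag{A.19}$$

drawn from a fixed list of length $\exp\{O_\eta(dM)\}$. We refer to choosing $\tilde g$ as *recording* $g$. Our approximation to $p$ will be determined by $O(d)$ records, which gives the required bound on $|\mathscr F|$.

#### Part (i): A Pilot Approximation

Let $p,q\in\mathscr P$, and put $a_j=\partial_jp/p$ and $c_j=\partial_jq/q$. Passing from $x$ to $x^{(j)}$ multiplies $p/\sqrt q$ by $(1-2a_j)(1-2c_j)^{-1/2}$. Since $(1-2c)^{-1/2}\ge1+c$,

$$\{\partial_j(p/\sqrt q)\}_+\le(|a_j|+\tfrac12|c_j|)\,p/\sqrt q.\tag{A.20}$$

By (A.1), $\mathcal E(p/\sqrt q)\le\frac92b\int p^2/q$.

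Suppose that $q$ is determined by earlier records, and that $g=(p-q)/\sqrt q$ satisfies $\|g\|\le\beta$, where $\beta^2\le e^{4b}-1$. By (A.2) this holds initially with $q=1$ and $\beta^2=e^{4b}-1$. Put $W=9b(1+\beta)^2$. Then $\mathcal E(g)\le W$, by the preceding bound and (A.2). Also $\|g\|^2\le\beta^2\le4b(1+\beta^2)\le W$.

Record $g$, and choose $p'\in\mathscr P$ to minimise $\|(p'-q)/\sqrt q-\tilde g\|$. Projection on a closed convex set is a contraction, so (A.19) gives

$$\|(p-p')/\sqrt q\|\le4\tau(1+\beta).$$

The density $q'=\frac12(q+p')$ lies in $\mathscr P$ and is at least $\frac12q$. Hence

$$\|(p-q')/\sqrt{q'}\|\le2^{-1/2}\{\beta+4\tau(1+\beta)\}\le0.9\beta,$$

provided $\tau\le1/30$ and $\beta\ge30\tau$.

Replace $(q,\beta)$ by $(q',0.9\beta)$, and repeat until $\beta<30\tau$. Initially $\beta^2/\tau^2\le4de^{4b}$, and $b\le d$, so $O(d)$ steps suffice. We end with $q\in\mathscr P$ such that

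$$\int q(r-1)^2\le900\tau^2,\qquad r=p/q.\tag{A.21}$$

#### Part (ii): The Exact Constant

Two more records are needed. First record $\sqrt p-1$ with $W=b/4$. This is permitted by (A.2), since $\|\sqrt p-1\|^2\le K(p,1)$. Taking the positive part of the resulting approximation to $\sqrt p$, we obtain a function $s\ge0$, determined by the records, with

$$\int q(\sqrt r-\sqrt s)^2\le(1+\eta)\tau^2/4.\tag{A.22}$$

The second record corrects the cells where $r$ is far from 1. Put

$$g_+=\sqrt q\,(r-1-\eta)_+,\qquad g_-=\sqrt q\,(1-\eta-r)_+,\qquad g=g_+-g_-.$$

We claim that

$$(\partial_jg_\pm)_+\le C\sqrt q\,(1+r)\,I(|r-1|>\eta)\,(|a_j|+|c_j|).$$

The left-hand side vanishes wherever $g_\pm=0$. For $g_+$, the claim follows from (A.20) and $|\partial_j\sqrt q|\le|c_j|\sqrt q$. For $g_-$, when $r(x)<1$ we have

$$g_-(x)-g_-(x^{(j)})\le\sqrt{q(x)}\,\big[\,2|c_j|+\min\{1,|r(x^{(j)})-r(x)|\}\,\big].$$

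The minimum is at most $4(|a_j|+|c_j|)$, as one sees by treating $|c_j|\le\frac14$ and $|c_j|>\frac14$ separately. This proves the claim.

It follows from (A.1) and (A.21) that $\mathcal E(g)\le C\eta^{-2}b\tau^2$ and $\|g\|^2\le900b$. If $c_\eta$ is small enough, we may record $g$ with $W=\eta^4b/2$. Then $\Delta=(\tilde g-g)/\sqrt q$ satisfies

$$\int q\Delta^2\le\eta^4\tau^2.\tag{A.23}$$

Define

$$r_0=1-\eta+g/\sqrt q,\qquad r^*=\max(s,r_0,\eta),\qquad\hat r=\max(s,r_0+\Delta,\eta).$$

The function $q\hat r$ is determined by the records. We let $\mathscr F$ consist of all its possible normalised versions.

Observe that $(1-2\eta)r\le r_0\le r$, with $r_0=r$ when $r\le1-\eta$. If $r^*$ equals $s$ or $r_0$, it lies between $s$ and $r$. Otherwise $r\le\eta=r^*$, and $\ell(r,r^*)\le\eta\le2\eta(r-1)^2$. Taylor expansion in the variable $(u/v)^{1/2}$ shows that

$$\ell(u,v)\le\{2+\log_+(u/v)\}(\sqrt u-\sqrt v)^2.$$

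In all cases, therefore,

$$\ell(r,r^*)\le(2+4\eta)(\sqrt r-\sqrt s)^2+2\eta(r-1)^2.\tag{A.24}$$

For $v\ge\eta$ we have $|\partial\ell(r,v)/\partial v|\le\eta^{-1}\{|r-1|+\min(1,|v-1|)\}$. Furthermore,

$$|\hat r-r^*|\le|\Delta|,\qquad|r^*-1|\le|s-1|+|r-1|,$$

$$\min(1,|s-1|)\le3|\sqrt s-1|\le3|\sqrt s-\sqrt r|+3|r-1|.$$

The mean value theorem now gives

$$|\ell(r,\hat r)-\ell(r,r^*)|\le5\eta^{-1}|\Delta|\,\big(|r-1|+|\sqrt r-\sqrt s|+|\Delta|\big).\tag{A.25}$$

Integrate (A.24) and (A.25) against $q$, using (A.21)–(A.23) and the Cauchy–Schwarz inequality. We obtain

$$\int\ell(p,q\hat r)=\int q\,\ell(r,\hat r)\le(\tfrac12+C\eta)\tau^2.$$

By (A.3) this proves (A.18), and hence Lemma A.3. ∎

#### Part (iii): Minimax Risk

The lower bound in Theorem 2.2 is Lemma A.1, with $d=k$ under (b2) and $d=k+1$ under (b1). In the latter case, $4nb\le\binom mk=o\{\binom m{k+1}\}$ because $k=o(m)$. For the upper bound we may pass to subsequences, and there are four cases.

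*Case A: $k=1$.* Use the uniform density and (A.2).

*Case B: $k\ge2$ is constant and $\sigma\to\sigma_0>0$.* Use Theorem 2.1.

*Case C: $k\ge2$ is constant and $\sigma\to0$.* Use Lemma A.3 with $d=k$. Here $M=O(m^{k-1})=o(nb)$.

*Case D: $k\to\infty$, so that $\sigma\to0$.* Use Lemma A.3 with $d=k-\lceil k^{1/2}\rceil\sim k$. For large $m$, successive binomial coefficients up to order $k$ at least double. Hence

$$M\le2^{1-\sqrt k}\binom m{k-1}\le2^{3-\sqrt k}\,nb,$$

and $d^2M/n=o(b/d)$.

In Cases C and D we finally let $\eta\to0$. This proves Theorem 2.2.

For Theorem 2.3, suppose first that $\sigma\to0$. Along subsequences with $k\to\infty$, Case D gives $R_{KL}\to0$. Along subsequences with $k$ bounded, $R_{KL}\le b/2\to0$. Next, $R_{KL}\to0$ implies $R_{TV}\to0$, by Pinsker's inequality.

Finally, suppose that $\sigma\ge\sigma_1>0$ along a subsequence. Put $d=k+1$, and then reduce $\delta$ until $b/d=\sigma_1^2/2$. This only shrinks $\mathscr P$, and $nb=o\{\binom md\}$ still holds. By Lemma A.1, $R_{TV}$ stays away from zero along the subsequence. ∎

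### Proof of Theorem 4.1

The choice $\theta=\frac12$ gives the upper bound $b/2$, by (A.2). For the lower bound take

$$p=\prod_j(1+\beta x_j)\in\mathscr P,\qquad\beta=\delta/(2+\delta).$$

Then $K(p,1)\ge m\beta^2/2\sim b/2$, and $m\beta^2\le b$. Put $\rho=1-2\theta$ and fix $0<\varepsilon<1$.

Suppose first that $\rho\ge\varepsilon$, and let $A=\{x:\max_i x\cdot X_i<\varepsilon m/2\}$. By Hoeffding's inequality, $A$ has probability at most $e^{-\varepsilon^2m/8}$ under $\tilde p_\theta$. Under $p$ its probability is at least $1-n\exp\{-m(\varepsilon/2-\beta)^2/2\}\to1$. Since $b=o(m)$, it follows that $K(p,\tilde p_\theta)\ge b$ for large $m$, whatever the sample.

Now suppose that $\rho\le\varepsilon$, and put $Y(\rho)=n^{-1}\sum_i\exp(\rho\beta\sum_jX_{ij})$. By Jensen's inequality and the convexity of $Y$,

$$K(p,\tilde p_\theta)\ge K(p,1)-\log\int p\,\tilde p_\theta,\qquad\int p\,\tilde p_\theta\le Y(\rho)\le\max\{1,Y(\varepsilon)\}.$$

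For $v\ge0$ we have $e^{v\beta}\le Ee^{vX_{ij}}\le e^{v\beta+v^2/2}$. Hence

$$1\le EY(\varepsilon)\le e^{2\varepsilon b},\qquad\operatorname{var}Y(\varepsilon)\le n^{-1}e^{2\varepsilon b}(e^{2\varepsilon^2b}-1).$$

If $\varepsilon b\le1$, these bounds and $4nb\ge1$ give $E\{Y(\varepsilon)-1\}_+\le C\varepsilon b$. If $\varepsilon b>1$, then

$$E\log\max\{1,Y(\varepsilon)\}\le\log(1+e^{2\varepsilon b})\le3\varepsilon b.$$

In either case, for large $m$,

$$E\inf_\theta K(p,\tilde p_\theta)\ge m\beta^2/2-C\varepsilon b,$$

with $C$ an absolute constant. Letting $\varepsilon\to0$ completes the proof. ∎

## REFERENCES

1. AITCHISON, J., AND AITKEN, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika* **63** 413–420.
2. BIAU, G. (2026). Resolvable Fourier degree and minimax estimation on the Boolean hypercube. arXiv:2609.15595.
3. BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.
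4. DE, A., AND SERVEDIO, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *Proc. 46th ACM Symposium on Theory of Computing*, 832–841.
5. EFROIMOVICH, S. YU., AND PINSKER, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18** 175–189.
6. ELDAN, R., LEHEC, J., AND SHENFELD, Y. (2020). Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. Inst. H. Poincaré Probab. Statist.* **56** 2253–2269.
7. FRIEDMAN, J. H., STUETZLE, W., AND SCHROEDER, A. (1984). Projection pursuit density estimation. *J. Amer. Statist. Assoc.* **79** 599–608.
8. GOPI, S., LEE, Y. T., AND LIU, D. (2022). Private convex optimization via exponential mechanism. In *Proc. 35th Conference on Learning Theory*.
9. GROSS, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97** 1061–1083.
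10. GRUND, B., AND HALL, P. (1993). On the performance of kernel estimators for high-dimensional, sparse binary data. *J. Multivariate Anal.* **44** 321–344.
11. HALL, P., AND TITTERINGTON, D. M. (1987). On smoothing sparse multinomial data. *Austral. J. Statist.* **29** 19–37.
12. HERRY, R., MALICET, D., AND POLY, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.
13. LU, W., DING, J., ZHANG, H., AND LIN, Q. (2024). On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.
14. NUALART, D., AND ORTIZ-LATORRE, S. (2008). Central limit theorems for multiple stochastic integrals and Malliavin calculus. *Stochastic Process. Appl.* **118** 614–628.
15. NUALART, D., AND PECCATI, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* **33** 177–193.
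16. O'DONNELL, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press, Cambridge.
17. PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.
18. RAGINSKY, M., SILVA, J., LAZEBNIK, S., AND WILLETT, R. (2013). A recursive procedure for density estimation on the binary hypercube. *Electron. J. Statist.* **7** 820–858.
19. TALAGRAND, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.
20. YANG, Y., AND BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
21. *Learning a distribution can be exponentially easier than learning its score* (2026). arXiv:2612.27425.
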